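# Neural Conditional Counterfactual Mean Embeddings: Sharp Learning Rates and a Phase Transition in Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Feature and Neural-Kernel estimators learn a conditional counterfactual mean embedding by least squares over ReLU networks. The rates that Anancharoenkij and Ponnoprat proved for them are, in general, polynomially slower than the rate of kernel ridge regression. We determine the worst-case risk of both estimators as a function of their layer widths, up to logarithms. Let $a$ be the spectral decay exponent of the outcome kernel, and let $n^{-b/(b+1)}$ be the minimax rate. With hidden layers of equal width, the best exponent for either estimator is $\min\{\frac{b}{b+1},\frac{a+b}{a+b+2}\}$. For $a<b$, the resulting suboptimal rate is exact up to constants. Extra depth, more outputs and retuning the penalty do not improve it while the capacity of the network is at most $n$. A wide last hidden layer restores the minimax exponent, and the width it needs is discontinuous in the kernel: it jumps from $n^{1/(2b+2)}$ to $n^{1/(b+1)}$ as $a$ falls below $b$. The upper bounds remain doubly robust.

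## 1 Introduction

A conditional counterfactual mean embedding (CCME) describes the law of a potential outcome given a covariate $V$ by a function with values in a reproducing kernel Hilbert space (RKHS). Anancharoenkij and Ponnoprat [AP26] estimate it by regressing a doubly robust pseudo-outcome on $V$. They analyze kernel ridge regression, the Deep Feature estimator of [Xu21], and the Neural-Kernel estimator of [SFS24].

Their rates involve $a=2\tau/d_y$ and $b=2r/d_v$. Here $\tau$ is the Sobolev order of the outcome kernel, $r$ is the smoothness of the conditional density in the covariate, and $d_y,d_v$ are the two dimensions. Ridge regression attains the classical rate $n^{-b/(b+1)}$. Among their neural bounds, only the Neural-Kernel bound for a Gaussian kernel matches it. We ask how much of the gap belongs to the estimators themselves.

The table gives the answer as the exponent $\gamma$ in a squared error of order $n^{-\gamma}$. The last column is for the Laplace kernel with $d_y=d_v=1$ and $r=2$.

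| Estimator | Exponent | $a=2,\ b=4$ |
|---|---|---|
| Deep Feature [AP26, Theorem 3] | $\frac{ab}{4ab+4b+a}$ | 0.16 |
| Neural-Kernel [AP26, Theorem 4] | $\frac{ab}{ab+a+2b}$ | 0.44 |
| Either, equal widths (Corollary 1, sharp) | $\min\{\frac b{b+1},\frac{a+b}{a+b+2}\}$ | 0.75 |
| Either, wide last layer (Corollary 2) | $\frac b{b+1}$ | 0.80 |

**Contribution.**

1. **Matching bounds in the widths.** We bound the risk from above and below in terms of the inner width, the last hidden width and the number of outputs. The lower bound applies to every minimizer of the training objective.
2. **A barrier for equal widths.** For the architectures of [AP26], both estimators attain the minimax exponent if and only if $a\ge b$.
3. **The cost of removing the barrier.** We find the best exponent for each size of the last hidden layer below $n^{1/(b+1)}$. When $a<b$, the minimax exponent requires as many last-layer features as a fixed spline basis would use.

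Related work is discussed in Appendix A.

## 2 Background and Notations

### 2.1 Problem Setup

The data are $2n$ independent copies of $(X,A,Y)$, with a binary treatment $A$ and $Y=AY^1+(1-A)Y^0\in\mathcal Y$. The covariate $V\in\mathcal V$ is a known function of $X$, and we abbreviate $d=d_v$. Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathcal Y$, with feature map $\phi$. The target is
$$\mu(v)=\mathbb E[\phi(Y^1)\mid V=v].$$
For a vector-valued function $f$, let $\|f\|_2$ be its $L^2(P_V)$ norm and $\|f\|_\infty=\sup_v\|f(v)\|$. The risk is $\mathcal R(\hat\mu)=\mathbb E\|\hat\mu-\mu\|_2^2$.

### 2.2 The Pseudo-Outcome

The first half $\mathcal D_0$ of the data gives estimates $\hat\pi$ of $\pi(x)=P(A=1\mid X=x)$ and $\hat\mu_0$ of $\mu_0(x)=\mathbb E[\phi(Y)\mid X=x,A=1]$. On the second half we form
$$\hat\xi_i=\frac{A_i}{\hat\pi(X_i)}\big(\phi(Y_i)-\hat\mu_0(X_i)\big)+\hat\mu_0(X_i),\qquad i=1,\dots,n.$$
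We write $\|f\|_n^2=\frac1n\sum_i\|f(V_i)\|^2$ and
$$\Delta=\min\big\{\mathbb E(\hat\pi(X)-\pi(X))^2,\ \mathbb E\|\hat\mu_0(X)-\mu_0(X)\|^2\big\}.$$

## 3 The Two Neural Estimators

We use fully connected ReLU networks $\psi:\mathcal V\to\mathbb R^M$ of depth $L\ge3$, with widths
$$(d,\underbrace{D,\dots,D}_{L-2},H,M).$$
The weights are unrestricted. We denote the last hidden layer by $h:\mathcal V\to\mathbb R^H$, so $\psi$ is an affine function of $h$. Let $B>0$.

**Deep Feature.** The estimator is $\hat\mu_{\rm DF}=\hat C\hat\psi$. The pair minimizes
$$\frac1n\sum_i\|C\psi(V_i)-\hat\xi_i\|^2+\lambda\|C\|_{\rm HS}^2$$
over networks with $\|\psi\|_\infty\le B$ and linear maps $C:\mathbb R^M\to\mathcal H$.

**Neural-Kernel.** Fix grid points $\tilde y_1,\dots,\tilde y_M\in\mathcal Y$. The estimator $\hat\mu_{\rm NK}$ minimizes $\frac1n\sum_i\|f(V_i)-\hat\xi_i\|^2$ over the functions $f=\sum_j\psi_j\,\phi(\tilde y_j)$ with $\|f\|_\infty\le B$.

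A *minimizer* means any measurable choice whose objective is within $1/n$ of the infimum. Tuning parameters may depend on $n$ but not on the data. Two measures of size appear in the results:
$$W=D(D+H),\qquad N=(L^2D^2+DH)\log n.$$
At fixed depth, $W$ is the order of the number of hidden weights. We call $N$ the *capacity*. Neither quantity involves $M$.

## 4 Theoretical Analysis

**Assumption 1.** Each potential outcome is independent of $A$ given $X$. Both $\pi$ and $\hat\pi$ take values in $[\pi_0,1-\pi_0]$ for some $\pi_0>0$, and $\sup_x\|\hat\mu_0(x)\|$ is bounded by a constant.

**Assumption 2.** We have $\mathcal V=[0,1]^d$ and $\mathcal Y=[0,1]^{d_y}$. For some $R>1$ and an integer $r>d/2$, the density of $V$ is at most $R$, and the conditional density $p$ of $Y^1$ satisfies
$$\int_{\mathcal Y}\|p(y\mid\cdot)\|_{W^{r,2}}^2\,dy\le R^2,\qquad\text{where } \|g\|^2_{W^{r,2}}=\sum_{|\alpha|\le r}\|\partial^\alpha g\|_{L^2}^2 .$$

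**Assumption 3.** The kernel is $k(y,y')=\int\cos(\omega^\top(y-y'))\hat\varphi(\omega)\,d\omega$. Here $\hat\varphi$ is a symmetric probability density with $\hat\varphi(\omega)\lesssim(1+\|\omega\|^2)^{-\tau}$ for some $\tau>d_y/2$.

These are the conditions of [AP26], on cubes and with the kernel scaled so that $k(y,y)=1$. The lower bounds need $\tau$ to be the true order of the kernel, as it is for Matérn and Laplace kernels.

**Assumption 3′.** Assumption 3 holds with $\hat\varphi(\omega)\asymp(1+\|\omega\|^2)^{-\tau}$.

Let $\mathcal P$ be the set of laws allowed by Assumptions 1 and 2. Put
$$a=2\tau/d_y,\qquad b=2r/d,\qquad \beta_{\rm DF}=a+b,\qquad\beta_{\rm NK}=a.$$
The symbol $\bullet$ stands for DF or NK. Implicit constants do not depend on $n,D,H,L,M$ or $P\in\mathcal P$.

### 4.1 Upper and Lower Bounds

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3 there are constants $D_0,L_0,B_0$ with the following property. Fix $B\ge B_0$. Let $D,H\ge D_0$, $L\ge L_0\log(DH)/\log D$ and $N\le n$. For DF take $\lambda\asymp N/n$, and for NK take a grid with fill distance $\lesssim M^{-1/d_y}$. Then, for every $M\geq 1$,*
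$$\mathcal R(\hat\mu_\bullet)\lesssim M^{-\beta_\bullet}+H^{-b}\min\{H,D\}^{-a}+\Big(\frac{\ell_D}{W}\Big)^{b}+\frac Nn+\Delta,$$
*where $\ell_D=\log D$ if $a=b$, and $\ell_D=1$ otherwise.*

For the lower bound we remove the nuisance error. We call the first stage *exact* if $\hat\pi=\pi$ and $\hat\mu_0$ is either $\mu_0$ or $0$. In both cases $\Delta=0$.

**Theorem 2 (Lower Bound).** *Let Assumption 3′ hold, let the first stage be exact, and let $N\le n$ with $n$ sufficiently large. The following bounds hold uniformly in $B>0$, $\lambda\ge0$, the grid and the choice of minimizer.*

1. *For all widths and depths,*
$$\sup_{P\in\mathcal P}\mathcal R(\hat\mu_\bullet)\gtrsim M^{-\beta_\bullet}+H^{-b}\min\{H,N/H\}^{-a}+N^{-b}.$$
2. *For each fixed $\nu>0$ there is a constant $L_1$ such that, if $D\ge n^\nu$ and $L\ge L_1$, then*
$$\sup_{P\in\mathcal P}\mathcal R(\hat\mu_\bullet)\gtrsim N/n.$$

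Suppose both theorems apply and $L$ is at most a power of $\log n$. Up to logarithms, the worst-case risk is then
$$M^{-\beta_\bullet}+H^{-b}\min\{H,D\}^{-a}+W^{-b}+\frac Wn. \tag{1}$$

### 4.2 Equal Widths

**Corollary 1.** *Let $H=D$, $\kappa=b+\min\{a,b\}$ and $\gamma=\kappa/(\kappa+2)$.*

1. *In the setting of Theorem 1, take a fixed depth, $D\asymp(n/\log n)^{1/(\kappa+2)}$ and $M\ge D^{\kappa/\beta_\bullet}$. Then*
$$\mathcal R(\hat\mu_\bullet)\lesssim \ell_D^{\,b}\,(\log n/n)^\gamma+\Delta.$$
2. *In the setting of Theorem 2, let $D$ and $M$ be arbitrary, and let $L$ be any depth above a constant, subject only to $N\le n$. The worst-case risk is $\gtrsim(\log n/n)^\gamma$ if $a<b$, and $\gtrsim n^{-\gamma}$ if $a\ge b$.*

For $a<b$, the best equal-width rate is therefore $(\log n/n)^{(a+b)/(a+b+2)}$, up to constants. This case is common. The Laplace kernel has $a=1+1/d_y$, while $b\ge1+1/d_v$, so $a<b$ whenever $d_y>d_v$.

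The Gaussian kernel satisfies Assumption 3 for every $\tau$. For that kernel, part 1 raises the Deep Feature exponent of [AP26] from $b/(4b+1)$ to $b/(b+1)$.

### 4.3 The Width of the Last Hidden Layer

**Corollary 2.**

1. *In the setting of Theorem 2, fix $0<x<1/(b+1)$ and let $H\asymp n^x$. Optimize the other tuning parameters, with $L$ between a sufficiently large constant and $\log^2n$. Up to logarithms, the worst-case risk of either estimator is $n^{-\gamma(x)}$, where*
$$\gamma(x)=\min\Big\{(a+b)x,\ \frac{a+(b-a)x}{a+1},\ \frac b{b+1}\Big\}.$$
2. *In the setting of Theorem 1, take $D=D_0$, $L\asymp\log n$, $H\asymp(n/\log n)^{1/(b+1)}$ and $M\ge H^{b/\beta_\bullet}$. Then, for every $a$,*
$$\mathcal R(\hat\mu_\bullet)\lesssim(\log n/n)^{b/(b+1)}+\Delta.$$

The smallest width exponent that gives the minimax exponent is thus
$$x^*=\frac{b}{(a+b)(b+1)}\quad\text{if }a\ge b,\qquad\qquad x^*=\frac1{b+1}\quad\text{if }a<b.$$
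It doubles as $a$ falls below $b$.

**Discussion of the rates.** Resolving the $k$-th spectral coordinate of $\mu$ on $J$ covariate cells leaves an error of order $k^{-a}J^{-b}$. The output layer can resolve all coordinates on $H$ cells at a statistical cost of only $H/n$, because the noise has bounded norm. Finer information must be stored in hidden weights. Each of these costs about $1/n$, because least squares is free to spend it on fitting noise in a leading direction. When $a<b$, most of the required coefficients belong to large $k$, and storing them in hidden weights is too expensive.

The two estimators differ in (1) only through the first term, which favors the Deep Feature estimator. Learning the map $C$ therefore costs nothing in the exponent. The slower Deep Feature bound in [AP26] comes from the analysis and the tuning used there.

**Remark 1.** Corollary 1 also holds when the hidden widths are only comparable, as in [AP26]. The entropy bounds use the largest width and the constructions use the smallest. Theorem 1 extends to the Lipschitz domains of [AP26] by applying a linear Sobolev extension operator to $p(y\mid\cdot)$. Our proof does not need the extension to be a density.

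## 5 Conclusion

Both neural rates of [AP26] improve to the same exponent, and Theorem 2 shows that this exponent is final for equal-width networks of capacity at most $n$. Several questions remain. Logarithmic gaps persist outside the equal-width case $a<b$. The lower bound $N/n$ needs polynomial inner width and a minimal depth. We do not treat networks with $N>n$, or the implicit regularization of gradient descent.

## References

- [ABDM22] B. Adcock, S. Brugiapaglia, N. Dexter, S. Moraga. Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks. arXiv:2211.12633.
- [AP26] T. Anancharoenkij, D. Ponnoprat. Conditional counterfactual mean embeddings: doubly robust estimation and learning rates. arXiv:2602.04736.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
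- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [DTU18] D. Dũng, V. Temlyakov, T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.
- [Kim25] J. Kim, D. Meunier, A. Gretton, T. Suzuki, Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.
- [KL21] M. Kohler, S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 2021.
- [KR21] G. Kur, A. Rakhlin. On the minimal error of empirical risk minimization. arXiv:2102.12066.
- [LMK22] S. Lanthaler, S. Mishra, G. Karniadakis. Error estimates for DeepONets. *Trans. Math. Appl.*, 2022.
- [LMMG22] Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
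- [LSYZ21] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- [Sak93] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. *World Congress on Neural Networks*, 1993.
- [SFS24] E. Shimizu, K. Fukumizu, D. Sejdinovic. Neural-kernel conditional mean embeddings. *ICML*, 2024.
- [SPLN23] J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks. arXiv:2305.16534.
- [Sto82] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- [SYZ22] Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 2022.
- [Tem98] V. Temlyakov. Nonlinear Kolmogorov widths. *Math. Notes*, 1998.
- [Xu21] L. Xu, Y. Chen, S. Srinivasan, N. de Freitas, A. Doucet, A. Gretton. Learning deep features in instrumental variable regression. *ICLR*, 2021.
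- [Yan25] Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.
- [Yar17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- [YSJ19] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers. *NeurIPS*, 2019.

## Appendix A. Related Work

The closest results are Theorems 3 and 4 of [AP26]. The benchmark $n^{-b/(b+1)}$ is classical [Sto82], and optimal rates for ridge estimators of conditional mean embeddings appear in [LMMG22]. Deep features are shown to be minimax optimal for instrumental variable regression in [Kim25]. That analysis merges the features and the linear head into one scalar network, so the spectrum of an output kernel plays no role. For scalar outputs, fully connected networks are known to be nearly optimal [KL21, Yan25]. Vector-valued networks have been studied for holomorphic targets [ABDM22] and for variation spaces [SPLN23].

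Several ingredients of our proofs are borrowed. Assigning a different resolution to each spectral coordinate is hyperbolic cross approximation, and the low-rank exponent $a+b$ is familiar from that theory [DTU18]. Rank obstructions for linear output layers appear in [LMK22]. Approximation from a limited library of subspaces is the subject of [Tem98]. Our networks use the multiplication of [Yar17, LSYZ21], table lookup in the style of [YSJ19], bit extraction [BHLM19, SYZ22], and Sakurai's device of assigning a unit to each sign pattern [Sak93].

The strategy for Theorem 2(2) is due to Kur and Rakhlin [KR21]: least squares must leave any population ball that fits noise much worse than the whole class. Their theorem concerns bounded convex scalar classes. Our classes are nonconvex and Hilbert-valued, and the Deep Feature class is also unbounded and penalized. Lemma 3 is a variant of offset symmetrization [LRS15].

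## Appendix B. Tools

### B.1 Generalization Bounds

**Notations.** Throughout, $N\le n$. Fix a bounded function $h_0:\mathcal V\to\mathbb R^H$, and put $\Psi_h=(h,h_0,1)\in\mathbb R^{2H+1}$. Let $\bar x$ be $x$ clipped to $[-1,1]$. Let $\mathcal G$ be the class of the functions $\overline{w^\top\Psi_h}$, over all $w$ and $h$.

Given points $v_1,\dots,v_m$, let $P_h$ be the orthogonal projection of $\mathbb R^m$ onto the column space of the matrix with rows $\Psi_h(v_i)$. It also acts on $m$-tuples of vectors, one coordinate at a time.

**Lemma 1 (Entropy).** *On any $m\le n^2$ points, $\mathcal G$ contains a $1/n$-net for the maximum norm, and $\{P_h\}$ contains a $1/n$-net for the operator norm. Each net has at most $e^{C_1N}$ elements, for a constant $C_1$.*

*Proof.* We use Warren's bound, as stated in [BHLM19], in the following weakened form. For $u$ polynomials of degree at most $\delta$ in $w$ variables, the vector that records which of them are positive takes at most $(4eu\delta)^w$ values.

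Following [BHLM19], refine the parameter space layer by layer, according to which units are active at the $m$ points. On each current cell, the inputs to the next layer are polynomials of degree at most $L$. The first $L-2$ steps involve $O(LD^2)$ variables each, and the last step involves $O(LD^2+DH)$. Since $L,D,H\le n$, we get $e^{O(N)}$ cells. On each cell, all $h(v_i)$ are polynomial in the parameters.

For $\mathcal G$, refine once more by the inequalities $w^\top\Psi_h(v_i)>t$ with $t\in n^{-1}\mathbb Z\cap[-1,1]$. Take one function from each cell.

For $\{P_h\}$, split each cell according to a choice of columns $I$ that form a basis of the column space. There are at most $2^{2H+1}$ choices. On each part,
$$P_h=\Psi_I\operatorname{adj}(\Psi_I^\top\Psi_I)\Psi_I^\top/\det(\Psi_I^\top\Psi_I),$$
and the denominator is positive. Hence $(P_h)_{ij}>t$ is a polynomial inequality of degree $O(LH)$. Refine by these inequalities for $t\in n^{-3}\mathbb Z\cap[-1,1]$. Two projections in the same cell differ by at most $mn^{-3}\le1/n$ in operator norm.

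Each of these refinements multiplies the count by $e^{O(N)}$. ∎

**Lemma 2 (Projected Noise).** *Let $m\le n^2$. Let $\varepsilon=(\varepsilon_i)_{i\le m}$ be independent centered vectors in $\mathcal H$ with $\|\varepsilon_i\|\le1$. Let $\Omega$ be an $m\times K$ matrix of independent uniform signs. Then*
$$\mathbb E\sup_h\|P_h\varepsilon\|^2\lesssim N,\qquad \mathbb E\sup_h\|P_h\Omega\|_F^2\lesssim HK+N.$$

*Proof.* We use [BLM13, Theorem 6.7]. It states that if $Z$ is a function of independent variables, $Z_i$ is its infimum over the $i$-th variable, and $\sum_i(Z-Z_i)^2\le v$, then $P(Z>\mathbb EZ+t)\le e^{-t^2/(2v)}$.

For a fixed $h$, the variable $Z=\|P_h\varepsilon\|$ is the maximum of $\langle g,\varepsilon\rangle$ over unit vectors $g=P_hg$. If $g$ is the maximizer, then $Z-Z_i\le2\|g_i\|$. So we may take $v=4$. Also $\mathbb EZ^2\le\operatorname{tr}P_h\le2H+1$.

A union bound over the net of Lemma 1 gives $\mathbb E\max Z^2\lesssim H+N\lesssim N$. Passing from the net to all $h$ changes $Z$ by at most $\sqrt m/n\le1$.

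For $\Omega$, use the entries as the independent variables. Again $v=4$. Now $\mathbb EZ^2\le(2H+1)K$, and the net error is at most $\sqrt K$. ∎

**Lemma 3 (Offset Bounds).** *Let $\zeta_i\in[-1,1]$ be i.i.d., centered and independent of the $V_i$. Let $\theta\ge1$, $K=\lceil e^{1+\theta^2/2}\rceil$ and*
$$Z_1=\sup_{g\in\mathcal G}\Big[\frac n3\|g\|_2^2-n\|g\|_n^2\Big],\qquad Z_2=\sup_{g\in\mathcal G}\Big[\theta\sum_i\zeta_ig(V_i)-Kn\|g\|_2^2\Big].$$
*Then $\log\mathbb Ee^{Z_1}\le C_1N+3$. If $n>K$, then $\log\mathbb Ee^{Z_2}\le C_1N+\theta+2K$.*

*Proof.* For $Z_2$, attach $K$ independent ghost copies to each $V_i$. By Jensen's inequality, we may replace $Kn\|g\|_2^2$ by the sum of $g^2$ over the ghosts.

Condition on the $n$ unordered groups of $K+1$ points, so that the real point is uniform within its group. Fix $g$. Let $x_0,\dots,x_K\in[0,1]$ be the values of $g^2$ on one group, and let $s$ be their sum. By Hoeffding's lemma and convexity, this group contributes to the exponential moment a factor of at most
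$$\frac{e^{-s}}{K+1}\sum_je^{(1+\theta^2/2)x_j}\le e^{-s}(1+s)\le1.$$
Sum over the net of Lemma 1 on the $(K+1)n$ points. The net error in the exponent is at most $\theta+2K$.

For $Z_1$, use one ghost per point. The factor is $\frac12(e^{x_0/3-x_1}+e^{x_1/3-x_0})$. It is convex and at most $1$ at the corners of $[0,1]^2$, hence at most $1$ on the square. The net error is at most $3$. ∎

The next lemma removes the output dimension from the analysis.

**Lemma 4 (Norm Comparison).** *For every $h$ and every linear $U:\mathbb R^{2H+1}\to\mathcal H$, the function $f=U\Psi_h$ satisfies*
$$\|f\|_2^2\le12\|f\|_n^2+12\|f\|_\infty^2Z_1/n.$$

*Proof.* By scaling, assume $\|f\|_\infty=1$. Let $\mathsf g$ be a standard Gaussian vector in the range of $U$. Then $g=\overline{\langle\mathsf g,f\rangle}$ belongs to $\mathcal G$.

A standard normal variable exceeds $1$ in absolute value with probability above $1/4$. Therefore, for every $v$,
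$$\tfrac14\|f(v)\|^2\le\mathbb E_{\mathsf g}\,g(v)^2\le\|f(v)\|^2.$$
Average the inequality $\frac13\|g\|_2^2\le\|g\|_n^2+Z_1/n$ over $\mathsf g$. ∎

### B.2 Building Blocks for Networks

Let $\sigma$ be the ReLU and let $u\ge2$. Two units carry a value through a layer, since $x=\sigma(x)-\sigma(-x)$. In particular, we can always add depth by carrying the input.

**(B1) Splines.** One layer of $O(u)$ units yields, as affine readouts, all continuous piecewise linear functions of one variable with $u$ prescribed breakpoints.

**(B2) Digits.** Let $x\in[0,1)$ and let $u'\le u$ be a radix. By (B1), one layer yields the digit $\lfloor u'x\rfloor$, any function of this digit, and the remainder $u'x-\lfloor u'x\rfloor$. These values are exact outside the intervals $(j/u'-\eta,j/u')$, where $\eta>0$ is arbitrary. Further layers read further digits.

**(B3) Products.** The function $\mathrm{saw}_j(x)=2\operatorname{dist}(2^{j-1}x,\mathbb Z)$ is the $j$-th iterate of the tent map on $[0,1]$. By (B1), one layer performs $\lfloor\log_2u\rfloor$ iterations. We have $x^2=x-\sum_{j\ge1}4^{-j}\mathrm{saw}_j(x)$ [Yar17]. By polarization, $O(l)$ layers of width $O(u)$ multiply two numbers in $[0,1]$ with error at most $u^{-l}$.

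**(B4) Gates.** For $|x|\le\Gamma$ and an integer $t$,
$$x\,\mathbf 1\{t\ge0\}=\sigma(x+\Gamma(2t+1))-\sigma(\Gamma(2t+1)).$$
Hence $x\,\mathbf 1\{t\in I\}$ costs four units for any interval $I$ of integers.

## Appendix C. Proof of the Upper Bound (Theorem 1)

### C.1 Notations and Setup

Define $T:L^2(\mathcal Y)\to\mathcal H$ by $Tq=\int\phi(y)q(y)\,dy$. Then $\|T\|_{\rm HS}=1$ and $\mu(v)=Tp(\cdot\mid v)$. Let $\tilde\mu(v)=\mathbb E[\hat\xi_1\mid V_1=v,\mathcal D_0]$. Let $\Pi_M$ be the orthogonal projection onto the span of the $\phi(\tilde y_j)$.

We take three facts from [AP26, Lemmas 1, 2 and 12]:
$$\mathbb E\|\tilde\mu-\mu\|_2^2\lesssim\Delta,\qquad\|\hat\xi_i\|\lesssim1,\qquad\|(I-\Pi_M)Tq\|^2\lesssim M^{-a}\|q\|_{L^2}^2. \tag{2}$$
The third holds for grids with fill distance $\lesssim M^{-1/d_y}$. It is stated there for densities, and it extends to all $q$ by taking positive and negative parts.

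Write the singular value decomposition of $T$ as $Tu_k=s_ke_k$. By (2), $s_k^2\lesssim k^{-a}$. Put $p_k(v)=\langle p(\cdot\mid v),u_k\rangle$ and $R_k=\|p_k\|_{W^{r,2}}$. Then $\mu=\sum_ks_kp_ke_k$, and Bessel's inequality gives $\sum_kR_k^2\le R^2$.

Let $\mathbb J=\{1,2^d,2^{2d},\dots\}$. For $J\in\mathbb J$, let $Q_J$ be the $L^2$ projection onto piecewise polynomials of degree less than $r$ on the $J$ dyadic cubes of $\mathcal V$. The Bramble–Hilbert lemma, norm equivalence for polynomials and the Sobolev embedding give
$$\|p_k-Q_Jp_k\|_2^2\lesssim J^{-b}R_k^2,\qquad\|Q_Jp_k\|_\infty\lesssim R_k. \tag{3}$$

### C.2 Preliminary Lemma

**Lemma 5 (Approximation).** *Under the conditions of Theorem 1, there are a last hidden layer $h^*$ and an affine function $g^*$ of $h^*$, with values in $L^2(\mathcal Y)$, such that $\|g^*\|_\infty\le B_0$ and*
$$\|Tg^*-\mu\|_2^2\lesssim\mathcal A:=H^{-b}\min\{H,D\}^{-a}+(\ell_D/W)^b.$$

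*Proof.* Let $c>0$ be a small constant, and take $D_0$ large in terms of $c$.

**Step 1: The resolutions.** Let $J_0$ and $J_\infty$ be the largest elements of $\mathbb J$ that are at most $cD$ and $cH$, respectively. Put
$$K=\lfloor c\min\{H,D\}\rfloor,\qquad \Sigma=\sum_{k\le K}k^{-a/b}.$$
For $1\le k\le K$, let $J_k$ be the smallest element of $\mathbb J$ with
$$J_k\ge J_0\max\{1,\ c(D+H)k^{-a/b}/\Sigma\}.$$
For $k>K$, let $J_k=J_\infty$. Then
$$\sum_{k\le K}J_k/J_0\le3\cdot2^dc\max\{D,H\}. \tag{4}$$

Define $\tilde p=\sum_k(Q_{J_k}p_k)u_k$. By (3), $\|\tilde p\|_\infty\lesssim R$ and
$$\|T\tilde p-\mu\|_2^2\lesssim\sup_kk^{-a}J_k^{-b}\lesssim K^{-a}H^{-b}+(\Sigma/W)^b.$$
If $a\ge b$, then $\Sigma\lesssim\ell_D$. If $a<b$, then $\Sigma\lesssim K^{1-a/b}$, and $KH\le W$ gives $(\Sigma/W)^b\lesssim K^{-a}H^{-b}$. In both cases the error is $\lesssim\mathcal A$.

**Step 2: Computing $\tilde p$ from a code.** Let $J_*=\max\{J_1,J_\infty\}=2^{ld}$, so that $J_*\lesssim W$. Number the $J_*$ finest cubes by interleaving the first $l$ binary digits of the coordinates. Every coarser dyadic cube is then an interval of numbers.

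Let $t(v)$ be the number of the cube containing $v$. Let $\chi_0,\dots,\chi_{J_0-1}$ be the indicators of the $J_0$ coarse cubes, in the same order. Define the code
$$z(v)=\big(t(v),\ (\chi_i(v))_i,\ (v^\alpha)_{|\alpha|<r}\big).$$
It contains the constant $v^0=1$, so the following layers need no biases.

The first layer carries $z$ and computes $\chi_iv^\alpha=\sigma(v^\alpha+\chi_i-1)$. It has $O(J_0)$ units. The position within the coarse cube, $t'=t-(J_*/J_0)\sum_ii\chi_i$, is linear in $z$. For $k\le K$,
$$Q_{J_k}p_k=\sum_{j=1}^{J_k/J_0}\mathbf 1\{t'\in I_{kj}\}\sum_{i,\alpha}c_{kij\alpha}\,\chi_iv^\alpha$$
for suitable intervals $I_{kj}$ and coefficients $c_{kij\alpha}$.

The second layer evaluates these sums by (B4). It also computes $v^\alpha\mathbf 1_E(v)$ for each of the $J_\infty$ cubes $E$. By (4), it has at most $\max\{D,H\}$ units when $c$ is small.

If $H\ge D$, the second layer is the last hidden layer. If $H<D$, we add a last hidden layer that carries the $K$ functions $Q_{J_k}p_k$ and the $O(J_\infty)$ functions $v^\alpha\mathbf 1_E$. This takes at most $H$ units.

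The tail $\sum_{k>K}(Q_{J_\infty}p_k)u_k$ is a combination of the $v^\alpha\mathbf 1_E$ with coefficients in $L^2(\mathcal Y)$. We have thus built a network $F$ without biases such that $F(z(v))=\tilde p(v)$. It is positively homogeneous. By (3), the monomial coefficients of $Q_Jp_k$ are $O(J^{r/d}R_k)$. Hence $F$ is $W^{C}$-Lipschitz for a constant $C$.

**Step 3: Computing a damped code.** The code is discontinuous, but the norm bound must hold at every point. Let $\eta=W^{-(a+b)}$, and let $\vartheta(v)$ be
$$\eta^{-1}\min_j\mathrm{saw}_{l+1}(v_j)-1$$
clipped to $[0,1]$. Then $\vartheta$ vanishes near the boundaries of the finest cubes. It equals $1$ outside a set of volume at most $2d\eta$.

Apply (B1)–(B3) with $u=\lfloor cD\rfloor$.

- By (B3), we compute $\vartheta$ exactly.
- By (B2), we compute a value in $[0,J_*]$ that equals $t$ wherever $\vartheta>0$.
- By (B1), this value gives functions $\tilde\chi_i\in[0,1]$ that equal $\chi_i$ wherever $\vartheta>0$. Then $\vartheta\chi_i=\sigma(\vartheta+\tilde\chi_i-1)$ everywhere.
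- By (B3), we approximate the $O(1)$ products $\vartheta t$ and $\vartheta v^\alpha$, clipping after each multiplication.

The result is a network $\tilde z$ of width at most $D$ and depth $O(\log W/\log D)$ with $\|\tilde z-\vartheta z\|_\infty\le\eta W^{-C}$.

Put $g^*=F\circ\tilde z$. Homogeneity gives $F(\vartheta z)=\vartheta\tilde p$, so $\|g^*-\vartheta\tilde p\|_\infty\le\eta$. Therefore $\|g^*\|_\infty\lesssim R$ and $\|g^*-\tilde p\|_2^2\lesssim\eta\le\mathcal A$. ∎

### C.3 Proof of the Bound

**The comparison function.** For NK, take $f^*=\Pi_MTg^*$. It is feasible, and (2) gives $\|f^*-\mu\|_2^2\lesssim\mathcal A+M^{-a}$.

For DF, let $\Pi$ be the orthogonal projection onto the span of the vectors $e_k$ with $k\le M/2$ and the values of $\sum_{k>M/2}s_k(Q_Jp_k)e_k$. Choose $J\asymp M$ so that this span has dimension at most $M$. For bounded $M$, take $\Pi=0$. By (3), $\|\mu-\Pi\mu\|_2^2\lesssim M^{-(a+b)}$.

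The operator $\Pi T$ has rank at most $M$. It therefore factors as $C_*O$, where $O:L^2(\mathcal Y)\to\mathbb R^M$ is a contraction and $\|C_*\|_{\rm HS}\le1$. The network $Og^*$ is feasible, and we put $f^*=C_*Og^*$.

In both cases,
$$\|f^*-\mu\|_2^2\lesssim\mathcal A+M^{-\beta_\bullet}. \tag{5}$$

**The error on the sample.** Use Appendix B with $h_0=h^*$. The difference $f=\hat\mu_\bullet-f^*$ then has the form $U\Psi_h$. Put $\varepsilon_i=\hat\xi_i-\tilde\mu(V_i)$ and $Z=\sup_h\|P_h\varepsilon\|$. Since $P_h$ fixes $(f(V_i))_i$,
$$\sum_i\langle\varepsilon_i,f(V_i)\rangle\le\sqrt n\,Z\|f\|_n.$$
Compare the objectives at $\hat\mu_\bullet$ and $f^*$, omitting the terms with $\lambda$ for NK:
$$\tfrac12\|f\|_n^2+\lambda\|\hat C\|_{\rm HS}^2\le2\|f^*-\tilde\mu\|_n^2+\lambda+\frac1n+\frac{2Z\|f\|_n}{\sqrt n}.$$
Given $\mathcal D_0$ and the $V_i$, Lemma 2 gives $\mathbb EZ^2\lesssim N$. With (2), (5) and $\lambda\asymp N/n$, we obtain
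$$\mathbb E\|f\|_n^2+\lambda\mathbb E\|\hat C\|_{\rm HS}^2\lesssim\mathcal A+M^{-\beta_\bullet}+N/n+\Delta. \tag{6}$$

**Combining the bounds.** For NK, $\|f\|_\infty\le2B$. For DF, $\|f\|_\infty\le B(1+\|\hat C\|_{\rm HS})$, and comparison with $C=0$ gives $\|\hat C\|_{\rm HS}^2\lesssim1/\lambda\lesssim n$. So $\|f\|_\infty^2\lesssim n$ in both cases.

By Lemma 3 and $N\ge\log n$, there is a constant $C_2$ with $\mathbb E(Z_1-C_2N)_+\le1/n$. Lemma 4 now gives
$$\mathbb E\|f\|_2^2\lesssim\mathbb E\|f\|_n^2+\frac Nn\,\mathbb E\|f\|_\infty^2+\frac1n.$$
The middle term is $\lesssim N/n+\lambda\mathbb E\|\hat C\|^2_{\rm HS}$. The theorem follows from (5) and (6). ∎

## Appendix D. Proof of the Lower Bound (Theorem 2)

### D.1 Notations and Setup

In all the laws below, $X=V$ is uniform, $A$ is an independent fair coin, and $Y^0$ is independent and uniform. We use Appendix B with $h_0=0$. Both estimators are affine functions of their last hidden layer.

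### D.2 The Approximation Error (Part 1)

**A family of densities.** Fix $J\in\mathbb J$ and $K\ge1$. Let $\varrho:(0,1)^d\to[0,1]$ be a nonzero smooth function with compact support. Let $\varrho_j$ be its rescaled copy on the $j$-th of the $J$ dyadic cubes.

Likewise, fix a nonzero smooth bump with integral zero and absolute value at most $1$. Let $q_1,\dots,q_K$ be copies of it on disjoint cubes of side $\asymp K^{-1/d_y}$ in $\mathcal Y$. For $\Omega\in\{\pm1\}^{J\times K}$, put
$$p_\Omega(y\mid v)=1+cJ^{-b/2}\sum_{j,k}\Omega_{jk}\varrho_j(v)q_k(y). \tag{7}$$
For each $y$, at most one $q_k(y)$ is nonzero. Hence, for a small constant $c$, these are densities that satisfy Assumption 2. Let $\mu_\Omega$ be their embeddings.

Let $q=\sum_kw_kq_k$. Then $\|q\|_{L^2}^2\asymp\|w\|^2/K$ and $\|\nabla q\|_{L^2}^2\lesssim K^{2/d_y}\|q\|_{L^2}^2$. Assumption 3′ and Jensen's inequality give
$$\|Tq\|^2\asymp\int\frac{|\hat q(\omega)|^2\,d\omega}{(1+\|\omega\|^2)^\tau}\ge\|q\|_{L^2}^2\Big(1+\frac{\|\nabla q\|_{L^2}^2}{\|q\|_{L^2}^2}\Big)^{-\tau}\gtrsim K^{-a-1}\|w\|^2.$$
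So there is a linear map $T^\dagger:\mathcal H\to\mathbb R^K$ that sends $Tq_k$ to the $k$-th unit vector and satisfies $\|T^\dagger\|^2\lesssim K^{a+1}$.

**Reduction to matrices.** For $x\in[0,1]^d$, let $v_j(x)$ be the corresponding point of the $j$-th cube. For $f:\mathcal V\to\mathcal H$, let $F_x$ be the $J\times K$ matrix with rows
$$c^{-1}J^{b/2}\,T^\dagger\big(f(v_j(x))-T1\big).$$
Integrating cube by cube gives
$$\|f-\mu_\Omega\|_2^2\gtrsim J^{-b}K^{-a}\int\frac{\|F_x-\varrho(x)\Omega\|_F^2}{JK}\,dx. \tag{8}$$
In each of the following three cases, we find an $\Omega$ for which the integral is $\gtrsim1$ for every admissible $f$.

**Case 1: Limited capacity.** If $f$ is affine in $h$, the columns of $F_x$ lie in the range of the projection $P_h$ for the points $v_j(x)$. Thus
$$\|F_x-\varrho(x)\Omega\|_F^2\ge\varrho(x)^2\Big(JK-\sup_h\|P_h\Omega\|_F^2\Big).$$
Take $\Omega$ uniformly at random. By Lemma 2, the bracket has mean at least $JK/2$ if $C_3H\le J\le n^2$ and $JK\ge C_3N$, for a large constant $C_3$. After integration in $x$, some $\Omega$ does at least as well as the mean.

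The choice $K=1$, $J\asymp N$ gives the lower bound $N^{-b}$. The choice $J\asymp H$, $K\asymp N/H$ gives $H^{-b}(N/H)^{-a}$.

**Case 2: Limited rank.** Suppose the values of $f$ span at most $m$ dimensions. Then $F_x$ has rank at most $m+1$. Take $J=K\ge2(m+1)$ with $J\asymp m$. Since $J$ is a power of two, we can let $\Omega$ be a Hadamard matrix.

All singular values of $\Omega$ equal $\sqrt J$, so $\|F_x-\varrho(x)\Omega\|_F^2\ge\varrho(x)^2J^2/2$. By (8), the error is $\gtrsim m^{-(a+b)}$. This applies with $m=H+1$ to both estimators, and with $m=M$ to DF.

**Case 3: A fixed grid.** For NK, take $J=1$ and $K=2(M+1)$. The row $F_x$ lies in a fixed subspace of dimension at most $M+1$. A random sign vector has mean squared distance at least $K/2$ from this subspace. So the error is $\gtrsim M^{-a}$.

The three cases prove part 1. ∎

The family (7) also gives the classical benchmark. Take $K=1$ and $J\asymp n^{1/(b+1)}$. Flipping one sign gives a squared Hellinger distance $O(J^{-b-1})$ and a squared distance $\asymp J^{-b-1}$ between the embeddings. Assouad's lemma yields the bound $n^{-b/(b+1)}$ for every estimator based on the data and on $\pi$.

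### D.3 Preliminary Lemma

Let $\mathcal S$ be the set of real-valued affine functions $g$ of a last hidden layer with $\|g\|_\infty\le1$. Constants may now depend on $\nu$.

**Lemma 6 (Fitting Noise).** *Assume the conditions of Theorem 2(2) and $H\ge2$. Let $\zeta_i$ be i.i.d., centered and independent of the $V_i$, with $|\zeta_i|\le4$ and $\mathbb E\zeta_i^2\gtrsim1$. Then*
$$\mathbb E\sup_{g\in\mathcal S}\sum_i\zeta_ig(V_i)\gtrsim\sqrt{nN}.$$

*Proof.* Since $\mathcal S=-\mathcal S$, subtracting independent copies from the $\zeta_i$ at most doubles the left-hand side. We may therefore assume that the $\zeta_i$ are symmetric and bounded by $8$.

Cut $\mathcal V$ into $S\le n$ equal slabs along the first coordinate. Let $\Xi_s$ be the sum of the $\zeta_i$ in slab $s$. Its second moment is $\asymp n/S$ and its fourth moment is $\lesssim(n/S)^2$. Hence $\mathbb E|\Xi_s|\gtrsim\sqrt{n/S}$.

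Break ties by coin flips. The signs of the $\Xi_s$ are then uniform, mutually independent, and independent of the absolute values. Call a slab *fitted* by $g$ if, at its sample points, $g$ equals its sign times a fixed positive constant. Suppose that $g$ fits a set of slabs that depends only on the signs and has expected size at least $S/2$. Suppose also that $g$ vanishes at all other sample points. Then
$$\mathbb E\sum_i\zeta_ig(V_i)\gtrsim\sqrt{nS}.$$
We give two such constructions.

Let $u$ be the largest power of two that is at most $cD$. By (B2), $O(1/\nu)$ layers read all digits of the slab number. Almost surely, we can choose the exceptional intervals to miss the sample.

**Construction 1: $S\asymp L^2D^2\log n$.** Let $m=\log_2u$, and let $G$ be the largest power of two that is at most $cL$. Index the $S=G^2u^2m$ slabs by $(i_0,i_1,i_2,j,l)$, where $i_0,j<G$, $i_1,i_2<u$ and $l<m$.

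For each $(i_0,i_1,i_2)$, store the corresponding $Gm$ signs in a number $x(i_0,i_1,i_2)\in[0,1)$ that has $G$ digits in radix $u$.

A $u\times u$ table can be read in two layers. Indeed, (B1) gives all entries of row $i_1$ as readouts, and $u$ gates select column $i_2$. Read $G$ tables in succession, gate each result by $i_0$, and accumulate. This produces $x(i_0,i_1,i_2)$.

Next, read the $G$ digits of this number by (B2), and keep digit $j$ by gates. One more table returns bit $l$ of that digit as a sign. Two units in the last hidden layer clip the result to $[-1,1]$.

The width is $O(u)$ and the depth is $O(G+1/\nu)$. The network therefore fits in the architecture when $c$ is small and $L_1$ is large. Every slab is fitted.

**Construction 2: $S\asymp DH\log n$, when $H\ge D$.** Let $2^m$ be the largest power of two that is at most $H/4$. Then $m\asymp\log n$ and $m\le u$. Index the $S=u2^mm$ slabs by a row $i<u$, a cell $j<2^m$ and a position $l<m$. Each cell carries a sign pattern $w\in\{\pm1\}^m$.

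Let $t_w(i)$ be the first cell in row $i$ with pattern $w$. Assign distinct integers $t_w(i)\ge2^m$ to the patterns that do not occur in the row. Define
$$\operatorname{gate}(x,t)=\sigma(x+2t+1)-\sigma(2t+1)-\sigma(x+2t-1)+\sigma(2t-1).$$
For $|x|\le1$, this function equals $x$ at $t=0$, vanishes for real $|t|\ge1$, and is bounded by $2$. Put
$$g=\tfrac14\sum_w\operatorname{gate}\big(w_l,\ j-t_w(i)\big).$$
By (B1), all $w_l$ and $t_w(i)$ are readouts of one layer of $O(u)$ units. The last hidden layer has $4\cdot2^m\le H$ units.

The function $g$ fits the first occurrence of every pattern in every row, and it vanishes at the other sample points. The expected fraction of fitted slabs is $1-(1-2^{-m})^{2^m}\ge1/2$.

It remains to ensure that $|g|\le1$ away from the sample. Clip the computed $j$ to $[0,2^m-1]$, and interpolate $w_l$ within $[-1,1]$. Interpolate each $t_w$ linearly, as a function of $v_1$, on short intervals around the row boundaries. Then add to all $t_w$ one common nonnegative spline with $O(u)$ breakpoints, which equals $2^m$ on these intervals and $0$ at the sample points.

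On the short intervals, all gates vanish. Elsewhere the $t_w$ differ from each other by nonzero integers, so at most two gates are nonzero. Hence $g\in\mathcal S$.

One of the two constructions has $S\asymp N$, which proves the lemma. ∎

### D.4 The Statistical Error (Part 2)

If $H=1$ or $M=1$, part 1 already gives a constant lower bound. So assume $H,M\ge2$.

Let $Y^1$ be uniform and independent of $V$. Then $\mu=T1\ne0$ is constant. The noise $\varepsilon_i=\hat\xi_i-\mu$ equals $2A_i(\phi(Y_i)-\mu)$ if $\hat\mu_0=\mu_0$, and $2A_i\phi(Y_i)-\mu$ if $\hat\mu_0=0$. It is centered and independent of $V_i$.

Write $\rho^2=\mathcal R(\hat\mu_\bullet)$. Define the gain in training loss
$$\mathrm{Gain}(f)=\sum_i\big(2\langle\varepsilon_i,f(V_i)-\mu\rangle-\|f(V_i)-\mu\|^2\big).$$

**Step 1: A small risk allows only a small gain.** We use Fourier features [RR07]. Let $\omega\sim\hat\varphi$, and let $\omega_0$ be independent and uniform on $[0,2\pi]$. The map $\phi(y)\mapsto\sqrt2\cos(\omega^\top y+\omega_0)$ extends to a linear isometry $\iota$ from $\mathcal H$ into the $L^2$ space of $(\omega,\omega_0)$. We write $\mathbb E_\omega$ for the expectation over this pair.

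For fixed $(\omega,\omega_0)$, put $\zeta_i=\iota\varepsilon_i/6$ and $g=\iota(\hat\mu_\bullet-\mu)/6$. The $\zeta_i$ are centered and lie in $[-1,1]$, and $\bar g\in\mathcal G$. For $|\zeta|\le1$ we have
$$2\zeta g-g^2\le2\zeta\bar g-\bar g^2\le2\zeta\bar g.$$
With $\theta,K,Z_2$ as in Lemma 3, it follows that
$$\mathrm{Gain}(\hat\mu_\bullet)\le72\,\mathbb E_\omega\sum_i\zeta_i\bar g(V_i)\le\frac{2Kn}\theta\|\hat\mu_\bullet-\mu\|_2^2+\frac{72}\theta\,\mathbb E_\omega Z_2.$$
Take expectations, apply Lemma 3, and let $\theta$ be a large constant. For every $\eta>0$, we obtain a constant $K_\eta$ such that, for large $n$,
$$\mathbb E\,\mathrm{Gain}(\hat\mu_\bullet)\le K_\eta(n\rho^2+1)+\eta N. \tag{9}$$

**Step 2: Every minimizer has a large gain.** Let $\delta=c_1\sqrt{N/n}$, where $c_1\le\|\mu\|/2$ is a small constant. If $\rho\ge\delta$, we are done. So assume $\rho<\delta$, and put $\alpha=\|\mu\|-\rho-\delta\ge0$. The triangle inequality gives
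$$\alpha+\delta=\|\mu\|-\rho\le\big(\mathbb E\|\hat\mu_\bullet\|_2^2\big)^{1/2}. \tag{10}$$

Let $e=\phi(y_0)$, where $y_0$ is a grid point for NK and any point for DF. Let $e_0=\Pi_M\mu/\|\mu\|$ for NK, and $e_0=\mu/\|\mu\|$ for DF. For $g\in\mathcal S$, consider the competitor
$$f_g=\alpha e_0+\delta ge.$$

For NK, (10) gives $\|f_g\|_\infty\le B$, so $f_g$ is feasible. Also $\|\Pi_M\mu-\mu\|\le\rho$, because $\hat\mu_{\rm NK}$ takes values in the range of $\Pi_M$.

For DF, we have $f_g=C\psi$ with
$$\psi=\frac{B}{\sqrt{\alpha+\delta}}\big(\sqrt\alpha,\sqrt\delta\,g,0,\dots,0\big)^\top,\qquad C=\frac{\sqrt{\alpha+\delta}}B\big(\sqrt\alpha\,e_0,\sqrt\delta\,e,0,\dots,0\big).$$
Here $\|\psi\|_\infty\le B$. By (10),
$$\|C\|_{\rm HS}^2=(\alpha+\delta)^2/B^2\le\mathbb E\|\hat C\|_{\rm HS}^2.$$
So the competitor pays at most the expected penalty of the estimator, for every $\lambda$.

In both cases $\|f_g-\mu\|_\infty\le2\rho+2\delta\le4\delta$. The variance of $\langle\varepsilon_i,\phi(y_0)\rangle$ is positive, since $k(\cdot,y_0)$ is continuous and not constant. It is also continuous in $y_0$, hence bounded below. Lemma 6 therefore applies to $\zeta_i=\langle\varepsilon_i,e\rangle$, with a constant $c_2>0$.

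The term $\sum_i\langle\varepsilon_i,\alpha e_0-\mu\rangle$ has mean zero and does not depend on $g$. Comparing objectives gives
$$\mathbb E\,\mathrm{Gain}(\hat\mu_\bullet)\ge\mathbb E\sup_{g\in\mathcal S}\mathrm{Gain}(f_g)-1\ge2c_2\delta\sqrt{nN}-16n\delta^2-1\ge c_1c_2N-1,$$
provided $c_1\le c_2/16$.

**Combining the bounds.** Take $\eta=c_1c_2/2$ in (9). Then $K_\eta(n\rho^2+1)\ge\eta N-1$. Since $N\to\infty$, we conclude that $\rho^2\gtrsim N/n$. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 1.** With $H=D$ and a fixed depth, Theorem 1 bounds the risk by a multiple of
$$M^{-\beta_\bullet}+\ell_D^{\,b}D^{-\kappa}+D^2\log n/n+\Delta.$$
The stated choices give part 1.

For part 2, fix $0<\nu<\gamma/(a+b)$. If $D<n^\nu$, the term $D^{-(a+b)}$ of Theorem 2 suffices. Otherwise the worst-case risk is
$$\gtrsim D^{-(a+b)}+N^{-b}+N/n,\qquad\text{with }N\ge D^2\log n.$$
The first and third terms sum to at least a multiple of $(\log n/n)^{(a+b)/(a+b+2)}$. The last two sum to at least $n^{-b/(b+1)}$. ∎

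**Proof of Corollary 2.** For the upper bound in part 1, apply Theorem 1 with a large fixed depth, $M\ge n$, and
$$D\asymp\begin{cases}\min\{n^{1/(2b+2)},\ n^{1/(b+1)}/H\},&a\ge b,\\ \min\{H,\ (n/H^{b+1})^{1/(a+1)}\},&a<b.\end{cases}$$
If $a\ge b$, then $W\asymp n^{1/(b+1)}$, and (1) is $\lesssim H^{-(a+b)}+n^{-b/(b+1)}$. If $a<b$, then every term of (1) is $\lesssim H^{-b}D^{-a}\asymp n^{-\gamma(x)}$.

For the lower bound, Theorem 2(1) always gives $H^{-(a+b)}+H^{a-b}N^{-a}+N^{-b}$. Fix
$$0<\nu\le\min\Big\{x,\ \frac{1-(b+1)x}{1+\max\{a,b\}}\Big\}.$$
If $D<n^\nu$, then $N\lesssim n^{x+\nu}$ up to logarithms. By the choice of $\nu$, up to logarithms,
$$H^{a-b}N^{-a}\gtrsim n^{-(a+(b-a)x)/(a+1)},\qquad N^{-b}\gtrsim n^{-b/(b+1)}.$$
If $D\ge n^\nu$, Theorem 2(2) adds the term $N/n$. Minimizing $H^{a-b}N^{-a}+N/n$ and $N^{-b}+N/n$ over $N$ gives the same two bounds.

For part 2, we have $W\asymp H$ and $N\asymp H\log n$. Theorem 1 then bounds the risk by a multiple of $H^{-b}+H\log n/n+\Delta$. ∎
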